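\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Conjecture}[Theorem]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title{Matching a Sparse Random Hypergraph to an Arbitrary One:\\
A Conditionally Optimal Approximation Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The natural statistic for testing correlation of two unlabelled $m$-uniform hypergraphs is their maximum overlap over all node permutations. We study how well it can be approximated in polynomial time. One hypergraph is Erd\H{o}s--R\'enyi with $n$ nodes and $n^{\beta+o(1)}$ hyperedges, where $1<\beta<m$ and $2\beta$ is not an integer. The other is arbitrary, may depend on the first, and has at least a constant fraction as many hyperedges. If some permutation matches a fraction $c$ of the hyperedges of the second hypergraph, then for any fixed $\epsilon>0$ we find in polynomial time a permutation that matches a fraction $c^{m/t}-\epsilon$, where $t=\min\{m,\lfloor2\beta\rfloor\}$. Under a conjecture on noisy planted constraint satisfaction, the exponent $m/t$ is optimal. In particular, for these $\beta$ there is an additive approximation scheme when $\beta>m/2$, while the noisy $m$-XOR conjecture rules one out when $\beta<m/2$. Testing has no such barrier. For the same $\beta$, any constant correlation between Erd\H{o}s--R\'enyi hypergraphs can be detected in polynomial time, even if an adversary edits a small constant fraction of the hyperedges.
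\end{abstract}

\section{Introduction}

Graph matching asks for the relabelling of one graph that makes it share as many edges as possible with another. The optimal number of shared edges is also a test statistic, and it attains the sharp threshold for detecting correlation between dense unlabelled random graphs \cite{WXY}. Computing it is NP-hard, so efficient procedures use other statistics. Subgraph counts were introduced in \cite{BCLSS}, and tree counts succeed when the squared correlation exceeds Otter's constant \cite{MWXY}. Ding and Li \cite{DL} match graphs of polynomial average degree at any constant correlation. These results assume random noise. For Gaussian matrices, Li \cite{Li} also allows an adversary to corrupt a principal minor on $o(n/\log^{20}n)$ nodes. For two arbitrary graphs, the maximum overlap can be approximated within $\epsilon n^2$ in quasi-polynomial time \cite{AFK}, and in polynomial time when the VC dimension is bounded \cite{DGNN}. An error of this size is uninformative for sparse graphs.

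Yuan and Shang \cite{YS} carried the testing problem over to $m$-uniform hypergraphs, in order to understand the role of $m$. They showed that the maximum overlap again attains the sharp threshold in the Gaussian and dense Erd\H{o}s--R\'enyi models, and that the threshold falls as $m$ grows. Their test searches over all $n!$ permutations. We ask what role $m$ plays when the running time must be polynomial.

We identify an $m$-uniform hypergraph on $[n]=\{1,\dots,n\}$ with its set of hyperedges. Let $P_n$ be the group of permutations of $[n]$. For two hypergraphs $G$ and $H\neq\emptyset$, define
\[
T(\pi)=\frac{|\pi(G)\cap H|}{|H|},\qquad T_*=\max_{\pi\in P_n}T(\pi).
\]
The Erd\H{o}s--R\'enyi hypergraph $\mathcal H_m(n,q)$ contains each $m$-set independently with probability $q$. Throughout, $m\ge2$ and $\beta$ are fixed, and
\begin{equation}\label{regime}
q\binom nm=n^{\beta+o(1)},\qquad 1<\beta<m,\qquad 2\beta\notin\mathbb Z,\qquad t=\min\{m,\lfloor2\beta\rfloor\}.
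\end{equation}
We write $M=-n^m\log(1-q)/m!$, which is $1+o(1)$ times the expected number of hyperedges. Two scenarios are considered.

\begin{itemize}
\item[] (I) {\bf An arbitrary second hypergraph.} Here $G\sim\mathcal H_m(n,q)$, and $H$ is any hypergraph with $|H|\ge\epsilon|G|$, chosen with knowledge of $G$. We find $\hat\pi$ with $T(\hat\pi)\ge T_*^{m/t}-\epsilon$ in polynomial time. Under Conjecture \ref{conj} below, the exponent $m/t$ cannot be lowered (Theorem \ref{thm:1}).

\item[] (II) {\bf Correlated Erd\H{o}s--R\'enyi hypergraphs with corruption.} This is the subsampling model of \cite{YS}, in the regime (\ref{regime}) and with constant correlation. An adversary may edit a small constant fraction of the hyperedges. We detect the correlation and recover most of the hidden permutation in polynomial time (Theorem \ref{thm:2}).
\end{itemize}

For graphs the exponent in (I) is always one. For hypergraphs it is a staircase in the density. When $m=5$, for example, it takes the values $5/2$, $5/3$, $5/4$ and $1$, with steps at $n^{3/2}$, $n^2$ and $n^{5/2}$ hyperedges. Thus, if the conjecture holds, larger hyperedges create a computational obstacle that graphs do not have. By (II), this obstacle affects the approximation of the statistic but not the test. We know of no published polynomial-time guarantee of type (I) for sparse hypergraphs.

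The negative result rests on the following problem. Let $k$ be a prime and $2\le u<m$. Let $\cC\subset\mathbb F_k^m$ be a linear code of dimension $u$ such that any $u$ coordinates of a random codeword are uniformly distributed. A constraint is a pair $(v,y)$, where $v$ is a uniform $m$-tuple of distinct elements of $[n]$ and $y\in\mathbb F_k^m$. In the \emph{null} model $y$ is uniform. In the \emph{planted} model there is a uniform secret $x\in\mathbb F_k^n$. With probability $1-\eta$, the vector $y$ is $(x_{v_1},\dots,x_{v_m})$ plus a uniform codeword, and otherwise it is uniform. Given $x$, the constraints are independent.

\begin{Conjecture}[Noisy planted constraints]\label{conj}
Fix such a code $\cC$, a noise rate $\eta\in(0,1)$ and $b<(u+1)/2$. No randomized polynomial-time algorithm distinguishes the two models from $\lceil n^b\rceil$ constraints with error probabilities $o(1)$.
\end{Conjecture}

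For the binary parity code, where $k=2$ and $u=m-1$, this is the noisy $m$-XOR conjecture, which goes back to \cite{Fei,Ale}. The general statement is an instance of the prediction that $u$-wise uniform constraints are hard below $n^{(u+1)/2}$ samples. That prediction is supported by statistical query and sum-of-squares lower bounds \cite{FPV,KMOW}. For a fixed alphabet, refutation algorithms with the same density thresholds appear in \cite{AOW}; see also \cite{CdX}.

In matching, the alphabet has size $n$ and every hyperedge of $G$ has $|H|$ possible targets. The main step of our proof removes this freedom. We show that a sum-of-squares relaxation of constant degree certifies that $G$ has no approximate symmetries (Proposition \ref{rigid}). Robust asymmetry of random graphs and hypergraphs, without an efficient certificate, was proved by O'Donnell, Wright, Wu and Zhou \cite{OWWZ}. They used it to reduce random 3-XOR to robust graph isomorphism, and our reduction is in the same spirit. Our certificate uses a constant number of seed nodes, as in \cite{DL}, and their large neighbourhoods, as in \cite{MX}. Its analysis relies on matrix inequalities from \cite{HT,Pis,BvH}. The rounding adapts global correlation rounding \cite{BRS}, reweighting \cite{BKS}, and the merging of matchings in \cite{AFK}.

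We use standard asymptotic notation, and $C$ denotes a constant that may change from line to line. The symbol $\|\cdot\|$ denotes the operator norm of a matrix and the Euclidean norm of a vector or tensor, $\|\cdot\|_F$ is the Frobenius norm, and $I[E]$ is the indicator of $E$. For a tuple $\alpha$, the set of its entries is $\{\alpha\}$. We write $o_1(b_n)$ for a random variable whose expected absolute value is $o(b_n)$. An event is \emph{overwhelming} if it has probability $1-n^{-\omega(1)}$. For example, a Poisson variable of mean $x$ is at most $2x+\log^2n$ with overwhelming probability. All random quantities that we bound have polynomially bounded second moments, so the complement of an overwhelming event contributes $o_1(1)$ to them. We follow the usual convention that semidefinite programs and eigenvectors are computed exactly.

Section 2 treats scenario (I) and Section 3 treats scenario (II). Section 4 contains two rounding lemmas and a matrix inequality.

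\section{An Arbitrary Second Hypergraph}

The following theorem is the main result.

\begin{Theorem}[Approximation exponent]\label{thm:1}
Assume (\ref{regime}) and let $G\sim\mathcal H_m(n,q)$.

(i) For every fixed $\epsilon>0$ there is a randomized polynomial-time algorithm such that $G$ has the following property with probability $1-o(1)$. For every $H$ with $|H|\ge\epsilon|G|$, the algorithm returns a number $U\ge T_*$ and, with probability at least $1-e^{-n}$, a permutation $\hat\pi$ with
\[
T(\hat\pi)\ \ge\ U^{m/t}-\epsilon\ \ge\ T_*^{m/t}-\epsilon .
\]

(ii) Suppose that $\beta<m/2$, that $M$ is computable in polynomial time, and that Conjecture \ref{conj} holds. Fix a prime $k\ge m$ and $\epsilon>0$, and let $n$ run over multiples of $k$. There are two laws for $(G,H)$, each with both marginals equal to $\mathcal H_m(n,q)$, under which
\[
T_*\ge k^{-t}-\epsilon\qquad\text{and}\qquad T_*\le k^{-m}+\epsilon
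\]
respectively hold with probability $1-o(1)$. No randomized polynomial-time algorithm distinguishes the two laws with error probabilities $o(1)$. Consequently, (i) is false with any smaller positive exponent in place of $m/t$. The noisy $m$-XOR conjecture alone already excludes the exponent one.
\end{Theorem}

For $\beta>m/2$ we have $t=m$, and (i) is an additive approximation scheme. For $\beta<m/2$, the two parts meet at the values $T_*=k^{-t}$, since $(k^{-t})^{m/t}=k^{-m}$. We do not claim that the guarantee is best possible at every other value of $T_*$. The degree of the polynomial running time depends on $m$, $\beta$ and $\epsilon$.

We first record some facts about the random hypergraph and the relaxation.

\medskip\noindent{\bf Poisson representation.}
Let $w(\alpha)$, $\alpha\in[n]^m$, be independent Poisson variables of mean $M/n^m$. We regard $w(\alpha)$ as a number of points placed at $\alpha$. Declare an $m$-set to be a hyperedge if one of its orderings carries a point. The result has law $\mathcal H_m(n,q)$, and we take it to be $G$. For each hyperedge choose one ordering that carries a point, and let $\cG\subset[n]^m$ be the set of chosen orderings. With probability $1-o(1)$, both $|G|=|\cG|$ and the total number of points are $(1+o(1))M$.

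\medskip\noindent{\bf Pseudo-expectations.}
Let $X=(X_{iu})$ be an $n\times n$ matrix of variables, where $X_{iu}$ stands for $I[\pi(i)=u]$. Impose the constraints
\begin{equation}\label{constraints}
X_{iu}X_{iv}=I[u=v]X_{iu},\qquad X_{iu}X_{ju}=I[i=j]X_{iu},\qquad \sum_uX_{iu}=\sum_iX_{iu}=1 .
\end{equation}
A \emph{pseudo-expectation} of even degree $D$ is a linear functional $\pE$ on polynomials of degree at most $D$ with three properties: $\pE1=1$, it is nonnegative on squares, and it respects every constraint multiplied by a polynomial, up to total degree $D$. Every probability distribution on $P_n$ gives one. Write $\val_D(f)$ for the maximum of $\pE f$ over pseudo-expectations of degree $D$. This is a semidefinite program of size $n^{O(D)}$. We always take $D\ge4m$, and use four facts.

\begin{itemize}
\item[(F1)] A monomial equals its square modulo (\ref{constraints}). Hence, for $|S|\le D/2$, the numbers $\pE\prod_{i\in S}X_{i\phi(i)}$ form a probability distribution on injections $\phi:S\to[n]$. We identify a function of $(\pi(i))_{i\in S}$ with the corresponding polynomial. An inequality between such functions that holds for all injections also holds under $\pE$. The same applies to $\pi^{-1}$. In particular, $\pE X$ is doubly stochastic, and so is the matrix $(\pE I[\pi(e)=f])_{e,f}$ indexed by $m$-sets.

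\item[(F2)] Conditioning on the values of $\pi$ on $S$ writes $\pE$ as a mixture of pseudo-expectations of degree $D-2|S|$.

\item[(F3)] Modulo (\ref{constraints}), $X^TX$ is the identity and $\|X\|_F^2=n$. For vectors $f,g$ of polynomials of degree at most $D/2$ and a matrix $A$, we have $|\pE f^TAg|\le\|A\|(\pE\|f\|^2\,\pE\|g\|^2)^{1/2}$.

\item[(F4)] Let $X'$ be a second matrix of variables. The product $\pE\otimes\pE$ is nonnegative on squares of polynomials of degree at most $D/2$ in each of $X$ and $X'$, because its moment matrix is a Kronecker product of positive semidefinite matrices. The matrix $Z=XX'^T$ again satisfies (\ref{constraints}). Hence $f\mapsto(\pE\otimes\pE)f(Z)$ is a pseudo-expectation of degree $D$.
\end{itemize}

For tuples $\alpha,y$ of equal length and an $n\times n$ matrix $B$, put $B_{\alpha,y}=\prod_lB_{\alpha_ly_l}$, and let $B_\alpha$ be the vector $(B_{\alpha,y})_y$. For $S\subset[m]$, let $\alpha_S$ be the subtuple of $\alpha$ indexed by $S$. Define
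\[
\Lambda(X)=\sum_{\alpha\in\cG}\ \sum_{y:\{y\}\in H}X_{\alpha,y},\qquad
R(X)=\sum_{\alpha\in\cG}\ \sum_{y\ne\alpha:\{y\}\in G}X_{\alpha,y}.
\]
Thus $T=\Lambda/|H|$, while $R$ counts the hyperedges of $G$ that are sent into $G$ without being fixed pointwise. For a doubly stochastic matrix $B$, define the \emph{spread}
\[
\vartheta(\pE,B)=\frac1n\sup_{\|V\|_F=1}\pE\langle V,X-B\rangle^2 .
\]
The algorithm relies on two properties of $G$, which are proved after the theorem.

\begin{Proposition}[Certified asymmetry]\label{rigid}
Assume (\ref{regime}). For every $\eta>0$ there is a constant $D$ such that $\val_D(R)\le\eta M$ with probability $1-o(1)$.
\end{Proposition}

\begin{Proposition}[Independence inside hyperedges]\label{indep}
Assume (\ref{regime}). With probability $1-o(1)$, uniformly over pseudo-expectations $\pE$, doubly stochastic matrices $B$ and sets $S\subset[m]$ of size $t$,
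\[
\sum_{\alpha\in\cG}\|\pE X_{\alpha_S}-B_{\alpha_S}\|^2\le\big(m^2\vartheta(\pE,B)+o(1)\big)M .
\]
When $\pE$ comes from a probability distribution on $P_n$, the same bound also holds for $S=[m]$.
\end{Proposition}

\begin{proof}[Proof of Theorem \ref{thm:1}]
{\bf (Positive result).}
Let $\theta,\eta>0$ and an integer $J$ be constants to be chosen. Let $D_0$ be the degree given by Proposition \ref{rigid} for $\eta$. The algorithm has four steps.
\begin{enumerate}
\item Compute $U=\val_{D_0+2J}(T)$ and a maximizer. Clearly $T_*\le U$, and $U\le1$ by (F1).
\item Apply Lemma \ref{split} to the maximizer. This gives a random pseudo-expectation $\pE$ of degree $D_0$. With $B=\pE X$ and $\vartheta=\vartheta(\pE,B)$, it satisfies $\E[\pE T]=U$ and $\E\vartheta^2\le4/J$.
\item Apply Lemma \ref{round} to $B$. This gives a random permutation $\hat\pi$, with matrix $\Pi$, whose law has spread $o(1)$ about $B$.
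\item Repeat steps 2 and 3 independently $\lceil2n/\epsilon\rceil$ times and keep the best permutation.
\end{enumerate}
Assume that $|G|=(1+o(1))M$ and that the conclusions of both propositions hold. These events do not involve $H$. We analyse one repetition, first with the outcome of step 2 fixed.

We begin by showing that a typical $f\in H$ has essentially one preimage. For an $m$-set $f$, consider the numbers $\pE X_{\alpha,y}$ with $\alpha\in\cG$ and $\{y\}=f$. Let $\mu_f$ be their sum, and let $x_f$ be their maximum, attained at $(\alpha_f,y_f)$. Then
\[
(\mu_f-x_f)^2\le\mu_f^2-\mu_fx_f\le\sum_{(\alpha,y)\ne(\alpha',y')}\pE X_{\alpha,y}\ \pE X_{\alpha',y'},
\]
where $\alpha,\alpha'\in\cG$ and $\{y\}=\{y'\}=f$. Reorder $y'$ to make it equal to $y$, and reorder $\alpha'$ in the same way. Then $\alpha'$ runs over all orderings of hyperedges of $G$ other than $\alpha$ itself. For $Z=XX'^T$ we have $Z_{\alpha,\alpha'}=\sum_yX_{\alpha,y}X'_{\alpha',y}$. Summing over $f$ and using (F4) and Proposition \ref{rigid}, we get
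\[
\sum_f(\mu_f-x_f)^2\le(\pE\otimes\pE)R(Z)\le\eta M .
\]
Since $\sum_{f\in H}\mu_f=|H|\,\pE T$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{onepre}
\frac1{|H|}\sum_{f\in H}x_f\ge\pE T-\sqrt{\eta M/|H|}.
\end{equation}

Next we bound the probability that $\hat\pi$ uses this preimage. Put
\[
e_\alpha=\max_{|S|=t}\|\pE X_{\alpha_S}-B_{\alpha_S}\|,\qquad e'_\alpha=\|\E\Pi_\alpha-B_\alpha\|.
\]
By Proposition \ref{indep} and the Cauchy--Schwarz inequality,
\begin{equation}\label{errors}
\sum_{\alpha\in\cG}(me_\alpha+e'_\alpha)\le(C\sqrt\vartheta+o(1))M,
\end{equation}
where $C$ depends only on $m$. Take $(\alpha,y)=(\alpha_f,y_f)$. For every $S$ of size $t$,
\[
x_f\le\pE X_{\alpha_S,y_S}\le B_{\alpha_S,y_S}+e_\alpha .
\]
The geometric mean of $B_{\alpha_S,y_S}$ over these $S$ is $B_{\alpha,y}^{t/m}$. Hence $B_{\alpha,y}\ge(x_f-e_\alpha)_+^{m/t}$. The function $x^{m/t}$ is $m$-Lipschitz on $[0,1]$, so
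\begin{equation}\label{power}
\mathbb P\big(f\in\hat\pi(G)\big)\ge\E\Pi_{\alpha,y}\ge x_f^{m/t}-me_\alpha-e'_\alpha .
\end{equation}

We sum (\ref{power}) over those $f\in H$ with $x_f\ge\theta$. Each $\alpha$ occurs at most $1/\theta$ times, because $\sum_y\pE X_{\alpha,y}=1$. Every other $f$ has $x_f^{m/t}\le\theta$. By (\ref{onepre}), (\ref{errors}) and the convexity of $x^{m/t}$,
\[
\E\big[T(\hat\pi)\mid\pE\big]\ge(\pE T)^{m/t}-m\sqrt{\frac{\eta M}{|H|}}-\theta-\frac{M}{\theta|H|}\big(C\sqrt\vartheta+o(1)\big).
\]
Now average over step 2, use convexity again, and note that $M/|H|\le2/\epsilon$. This yields
\[
\E T(\hat\pi)\ge U^{m/t}-m\sqrt{2\eta/\epsilon}-\theta-\frac{CJ^{-1/4}+o(1)}{\theta\epsilon}.
\]
Choose $\theta=\epsilon/8$, then $\eta$ small and $J$ large, so that the right side is at least $U^{m/t}-\epsilon/2$ for large $n$. Since $0\le T\le1$, one repetition gives $T(\hat\pi)\ge U^{m/t}-\epsilon$ with probability at least $\epsilon/2$. All repetitions fail with probability at most $e^{-n}$.
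\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
{\bf (Negative result).}
Let $\cC\subset\mathbb F_k^m$ be any code as in Conjecture \ref{conj} whose dimension $u$ satisfies $\beta<(u+1)/2$. We may assume $\epsilon<1$. Take an instance with $n_0=n/k$ variables, noise rate $\eta=\epsilon/2$ and $\lceil n_0^b\rceil$ constraints, where $\beta<b<(u+1)/2$. Identify the nodes with $[n_0]\times\mathbb F_k$.

Draw a Poisson number $M'$ of mean $M$. For each $j\le M'$ draw $v_j$ uniformly from $[n_0]^m$. If its entries are distinct, discard it and let $(v_j,y_j)$ be the next unused constraint. If they are not distinct, keep $v_j$ and draw $y_j$ uniformly. We do the same if the constraints run out, which has probability $o(1)$. Finally draw $a_j\in\mathbb F_k^m$ uniformly, and form the tuples of nodes
\[
g_j=\big((v_{jl},a_{jl})\big)_{l\le m},\qquad h_j=\big((v_{jl},a_{jl}+y_{jl})\big)_{l\le m}.
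\]
In both models, each of the sequences $(g_j)$ and $(h_j)$ consists of independent uniform tuples. By the Poisson representation, they define hypergraphs $G$ and $H$ of law $\mathcal H_m(n,q)$. With probability $1-o(1)$, all but $o(M)$ of the tuples $h_j$ give distinct hyperedges.

In the planted model consider $\pi_x(v,a)=(v,a+x_v)$. It sends $g_j$ to $h_j$ whenever $y_j$ is noiseless and its codeword is zero. Hence $T_*\ge(1-\eta)k^{-u}-o(1)\ge k^{-u}-\epsilon$ with probability $1-o(1)$.

In the null model, fix $\pi$ and condition on $M'=(1+o(1))M$. The pairs $(g_j,h_j)$ are independent. We have $|\pi(G)\cap H|\le\sum_j\zeta_j$, where $\zeta_j$ is the number of the following three events that occur:
\[
\pi\{g_j\}=\{h_j\},\qquad \pi\{g_j\}=\{h_i\}\text{ for some }i<j,\qquad \pi\{g_i\}=\{h_j\}\text{ for some }i<j.
\]
If $v_j$ has distinct entries, then given $g_j$ the set $\{h_j\}$ is uniform over $k^m$ different sets. So the first event has probability at most $k^{-m}+O(1/n)$. Given the earlier pairs, the other two have probability $O(M/n^m)=o(1)$. By Azuma's inequality, $\sum_j\zeta_j\le(k^{-m}+\epsilon/2)M$ except with probability $e^{-\Omega(M)}$. Since $M\gg n\log n$, a union bound over $\pi$ gives $T_*\le k^{-m}+\epsilon$ with probability $1-o(1)$.

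An algorithm distinguishing the two laws of $(G,H)$ would contradict Conjecture \ref{conj} for $\cC$. To obtain (ii), let $\cC$ consist of the evaluations, at $m$ distinct points of $\mathbb F_k$, of the polynomials of degree less than $t$. Here $u=t<m$ and $\beta<(t+1)/2$, as required.

If $0<a<m/t$, then $(k^{-t}-\epsilon)^a-\epsilon>k^{-m}+\epsilon$ for small $\epsilon$. An algorithm as in (i) with exponent $a$ would therefore distinguish the two laws through the value $T(\hat\pi)$. The binary parity code is admissible for every $\beta<m/2$. It gives the gap between $2^{1-m}-\epsilon$ and $2^{-m}+\epsilon$, which excludes the exponent one.
\end{proof}

We turn to the two propositions. The first is reduced to a statement about graphs, Lemma \ref{graph} below.

\begin{proof}[Proof of Proposition \ref{rigid}]
Write $R=R_1+R_2$, where $R_1$ contains the terms with $\{y\}=\{\alpha\}$. Each term of $R_1$ is at most $X_{\alpha_l\alpha_{l'}}$ for some $l\ne l'$. With overwhelming probability, at most $2M/n^2+\log^2n$ points have prescribed entries in two given positions. The entries of $\pE X$ sum to $n$. Hence
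\[
\val_D(R_1)\le Cn\,(M/n^2+\log^2n)=o(M).
\]

For $R_2$, split the points by fair coins into $w'$ and $w''$. These are independent Poisson families. Let $G''$ be the hypergraph defined by $w''$. If $\alpha\in\cG$ and $f\in G$ with $f\ne\{\alpha\}$, then with probability at least $1/4$ both $w'(\alpha)\ge1$ and $f\in G''$. Therefore
\begin{equation}\label{decouple}
\val_D(R_2)\le4\,\E_{\rm split}\val_D\Big(\sum_\alpha w'(\alpha)\,I\big[\pi\{\alpha\}\in G''\big]\Big).
\end{equation}

Put $r=\lfloor\beta\rfloor-1\le m-2$, $\delta=\beta-\lfloor\beta\rfloor$ and $d=M/(2n^{r+1})=n^{\delta+o(1)}$. By (\ref{regime}), $\delta\in(0,1)$ and $\delta\ne1/2$. For $a\in[n]^r$, let $A^{(a)}(i,j)$ be the number of points of $w'$ whose first $r+2$ entries are $(a,i,j)$. These are independent Poisson variables of mean $d/n$. For $b\in[n]^r$, let $F^{(b)}(u,v)=1$ if $b_1,\dots,b_r,u,v$ are distinct and lie in a common hyperedge of $G''$, and let it be zero otherwise.

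The number of points of $w''$ containing $r+1$ given distinct nodes is Poisson with mean at most $m^{r+1}d$. So, with overwhelming probability, every $F^{(b)}$ has row sums at most $3m^md$. By (F1), the polynomial in (\ref{decouple}) is at most
\[
\sum_{a\in[n]^r}\sum_{i,j}A^{(a)}(i,j)\,F^{(\pi(a))}\big(\pi(i),\pi(j)\big).
\]
For each $a$, condition on $\pi(a)$ using (F2). Then apply Lemma \ref{graph} to $A^{(a)}$ and the family $(F^{(b)})_b$, conditionally on $w''$ and with $\eta/4$ in place of $\eta$. For large $D$ this gives
\[
\val_D(R_2)\le4n^r\cdot\tfrac\eta4\,nd+o_1(M)=\tfrac\eta2M+o_1(M).
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{Lemma}\label{graph}
Let $d=n^{\delta+o(1)}$ with $\delta\in(0,1)$ and $\delta\ne1/2$. Let $\Delta=\lceil C_0d\rceil$ for a constant $C_0\ge3$. Let $A$ be an $n\times n$ matrix of independent Poisson variables of mean $d/n$. Let $\cF$ be a deterministic family of at most $n^m$ symmetric zero-one matrices with row sums at most $\Delta$. For every $\eta>0$ there is a constant $D$ such that, uniformly in $\cF$,
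\[
\max_{F\in\cF}\ \val_D\Big(\sum_{i,j}A(i,j)F\big(\pi(i),\pi(j)\big)\Big)\le\eta nd+o_1(nd).
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{graph}]
Many common edges force many common walks. We bound the number of common walks by fixing the images of their endpoints and applying a spectral estimate to their middle part.

Let $\ell\ge1$ be the largest integer with $\ell\delta<1$. Let $\ell'=1$ if $\delta>1/2$, and $\ell'=2$ if $\delta<1/2$. Put
\[
L=2\ell+\ell',\qquad N=\Delta^\ell,\qquad \lambda=Nd^{\ell'}/n,\qquad p=d/(Ln).
\]
Then $N=o(n)$, $d^{\ell'}=o(n)$ and $\lambda\ge n^{\Omega(1)}$. Fix an integer $K$, and take $D$ large in terms of $K$ and $L$. The constants $C$ in this proof do not depend on $K$. With overwhelming probability, $A+A^T$ has row sums at most $\Delta$, and we use this freely in deterministic estimates.

\smallskip\noindent\emph{Step 1: from edges to walks.}
Let $\Gamma(i,j)=(A(i,j)+A(j,i))F(\pi(i),\pi(j))$ and $W_h=\mathbf1^T\Gamma^h\mathbf1$. The polynomial in the lemma is $W_1/2$. Since $\Gamma$ is symmetric, (F3) gives $\pE W_{2h}=\pE\|\Gamma^h\mathbf1\|^2\ge(\pE W_h)^2/n$. Also $\pE W_{h+1}\le\Delta\,\pE W_h$ by (F1). If $L'$ is the least power of two with $L'\ge L$, it follows that
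\[
(\pE W_1/n)^{L'}\le\Delta^{L'-L}\,\pE W_L/n .
\]
As $K$ is arbitrary, it suffices to prove that
\begin{equation}\label{walkgoal}
\max_{F\in\cF}\val_D(W_L)\le CK^{-1/4}nd^L+o_1(nd^L).
\end{equation}

\smallskip\noindent\emph{Step 2: independent layers.}
Regard $A$ as a collection of arcs. Reverse each arc with probability $1/2$ and give it a uniform colour in $[L]$. The colour classes $A_1,\dots,A_L$ are independent, with independent Poisson entries of mean $p$.

At most $2L^2n\Delta^{L-1}=o(nd^L)$ of the walks counted by $W_L$ repeat an arc. For any other walk, with probability $(2L)^{-L}$, the $h$th step has colour $h$ and the correct direction for every $h$. By Jensen's inequality, it suffices to prove (\ref{walkgoal}) for the polynomial $W'$ that counts these correctly coloured walks.

Put
\[
a=A_1\cdots A_\ell,\qquad P=A_{\ell+1}\cdots A_{\ell+\ell'},\qquad b=A_{\ell+\ell'+1}\cdots A_L .
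\]
Let $V_u=\{v:F^\ell(u,v)\ge1\}$, so that $|V_u|\le N$. Define the zero-one matrix
\[
Q_{uu'}(v,v')=I\big[v\in V_u,\ v'\in V_{u'},\ F^{\ell'}(v,v')\ge1\big],
\]
and let $|Q_{uu'}|$ be its number of ones. Counting walks in $F$ and using (\ref{constraints}), we have
\begin{equation}\label{Qsum}
\sum_{g,g'}\pE\,|Q_{\pi(g)\pi(g')}|=\sum_{u,u'}|Q_{uu'}|\le n\Delta^L .
\end{equation}
By (F1),
\[
W'\le\sum_{g,i,j,g'}a(g,i)\,P(i,j)\,b(j,g')\,Q_{\pi(g)\pi(g')}\big(\pi(i),\pi(j)\big).
\]

We now replace $a$ and $b$ by the indicators of their supports. Let $a_h=A_1\cdots A_h$ and $\chi_h=\E\sum_i(a_h(g,i)^2-a_h(g,i))$, so that $\chi_0=0$. Conditioning on $a_{h-1}$ gives
\[
\chi_h=np\,\chi_{h-1}+np^2\,\E\Big(\sum_ia_{h-1}(g,i)\Big)^2=np\,\chi_{h-1}+O(d^{2h}/n).
\]
Hence $\E\sum_{g,i}(a(g,i)-1)_+\le n\chi_\ell=O(d^{2\ell})=o(nd^\ell)$. Each initial segment has at most $\Delta^{\ell+\ell'}$ continuations. The same argument applies to $b$. So the replacement costs $o_1(nd^L)$, uniformly in $F$ and $\pE$.

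\smallskip\noindent\emph{Step 3: seeds.}
Draw independent uniform nodes $g_1,\dots,g_K,g'_1,\dots,g'_K$. Let $I_k$ be the set of $i$ such that $a(g_k,i)\ge1$ and $a(g_{k'},i)=0$ for all $k'\ne k$. Define $J_l$ in the same way from $b(\cdot,g'_l)$. The sets $I_k$ are disjoint and have size at most $N$, and the same holds for the sets $J_l$.

For a fixed $i$, a uniform $g$ has $a(g,i)\ge1$ with probability at most $N/n$. So excluding nodes reached from two seeds loses at most $(2KN/n)\,n\Delta^L=o(nd^L)$. Write $P_{kl}$ for $P$ with all entries outside $I_k\times J_l$ set to zero. We obtain
\begin{equation}\label{seeds}
\pE W'\le\frac{n^2}{K^2}\,\E_{\rm seeds}\,\pE\sum_{k,l}\big\langle P_{kl},\,XQ_{\pi(g_k)\pi(g'_l)}X^T\big\rangle+o_1(nd^L).
\end{equation}

Let $\bar A_h=A_h-\E A_h$ and $\bar P=\bar A_{\ell+1}\cdots\bar A_{\ell+\ell'}$. The entries of $P-\bar P$ equal $p$ if $\ell'=1$. They are at most $2p\Delta+np^2$ in absolute value if $\ell'=2$. In both cases they are $o(1)$. By (\ref{Qsum}), we may replace $P$ by $\bar P$ in (\ref{seeds}).

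\smallskip\noindent\emph{Step 4: norm bounds.}
Let $\tau=K^{1/4}$. Split the singular value decomposition of $Q_{uu'}$ at $\tau\sqrt\lambda$, writing $Q_{uu'}=Q^-_{uu'}+Q^+_{uu'}$. Both parts are supported on $V_u\times V_{u'}$. With $\|\cdot\|_*$ the sum of the singular values,
\begin{equation}\label{svd}
\|Q^-_{uu'}\|\le\tau\sqrt\lambda,\qquad \|Q^+_{uu'}\|_*\le\frac{|Q_{uu'}|}{\tau\sqrt\lambda}.
\end{equation}
Identify each of $I_k$, $J_l$ and $V_u$ with a subset of $[N]$, so that $\bar P_{kl}$ and $Q^-_{uu'}$ become $N\times N$ matrices. Let $E_{kl}$ be the $K\times K$ matrix units. We claim that, with overwhelming probability,
\begin{equation}\label{norms}
\max_{k,l}\|\bar P_{kl}\|\le C\sqrt\lambda,\qquad
\Big\|\sum_{k,l}\bar P_{kl}\otimes E_{kl}\otimes Q^-_{u_ku'_l}\Big\|\le C\tau\sqrt K\,\lambda
\end{equation}
for all seeds, all nodes $u_1,\dots,u_K,u'_1,\dots,u'_K$ and all $F\in\cF$. There are polynomially many choices, so it is enough to treat one.

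Condition on all layers except $A_{\ell+1}$. This determines the sets $I_k$ and $J_l$, and the family $(\bar P_{kl})$ becomes a linear function of $\bar A_{\ell+1}$. We bound the parameters $\nu$ and $\varrho$ of Lemma \ref{matrix}. If $\ell'=1$, the blocks use distinct entries, and we can take $\nu=p$ and $\varrho=1$.

If $\ell'=2$, let $Y$ be the restriction of $\bar A_{\ell+2}$ to the columns in $\bigcup_lJ_l$. The rows of $\bar A_{\ell+1}Y$ are independent with covariance $pY^TY$. So we can take $\nu=p\|Y\|^2$, and $\varrho$ to be the largest norm of a row of $Y$. With overwhelming probability, $\|Y\|\le\|\bar A_{\ell+2}\|\le C\sqrt d$ by Lemma \ref{matrix}. Poisson tail bounds for the entries and the row sums give $\varrho^2\le C(KNp+1)\log^4n$. Since $(\ell+1)\delta\ge1$, we have $Np\ge n^{-o(1)}$, and hence $\varrho^2\le\lambda n^{-\delta+o(1)}$.

In both cases $\nu N\le C\lambda$ and $\varrho\log^4n=o(\sqrt\lambda)$. Lemma \ref{matrix} with a single scalar coefficient gives the first bound in (\ref{norms}). The coefficients $E_{kl}\otimes Q^-_{u_ku'_l}$ have $\sigma^2\le K\tau^2\lambda$, which gives the second.

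\smallskip\noindent\emph{Step 5: conclusion.}
In (\ref{seeds}), condition $\pE$ on $\pi(g_k)=u_k$ and $\pi(g'_l)=u'_l$ for all $k,l$. The contribution of the matrices $Q^-$ is the bilinear form of the second matrix in (\ref{norms}), evaluated at the vectors
\[
(X_{iv})_{k\le K,\ i\in I_k,\ v\in V_{u_k}}\qquad\text{and}\qquad(X_{jv'})_{l\le K,\ j\in J_l,\ v'\in V_{u'_l}} .
\]
The squared norm of each vector has pseudo-expectation at most $KN$. By (F3), this contribution to (\ref{seeds}) is at most
\[
\frac{n^2}{K^2}\cdot C\tau\sqrt K\lambda\cdot KN\le C\tau K^{-1/2}nd^L .
\]

For unit vectors $y,y'$, (F3) gives $|\pE(Xy)^T\bar P_{kl}(Xy')|\le\|\bar P_{kl}\|$. By (\ref{svd}) and (\ref{norms}), the term containing $Q^+_{u_ku'_l}$ is therefore at most $C|Q_{u_ku'_l}|/\tau$. Undo the conditioning, average over the seeds and use (\ref{Qsum}). The matrices $Q^+$ contribute at most $Cnd^L/\tau$ to (\ref{seeds}). Since $\tau=K^{1/4}$, this proves (\ref{walkgoal}).
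\end{proof}

\begin{proof}[Proof of Proposition \ref{indep}]
The summands are nonnegative, so we may replace the sum over $\cG$ by the sum over $[n]^m$ with weights $w(\alpha)$. For a vector $z$ and a tuple $\gamma$, write $z_\gamma=\prod_lz_{\gamma_l}$. Let $X_i$ and $B_i$ denote rows. Then
\[
\|\pE X_\gamma-B_\gamma\|^2=(\pE\otimes\pE)z_\gamma-2\,\pE z'_\gamma+z''_\gamma,
\]
where $z_i=\langle X_i,X'_i\rangle$, $z'_i=\langle X_i,B_i\rangle$ and $z''_i=\|B_i\|^2$. By (F1) and (F4), each of these three vectors defines a bounded functional in the sense of Lemma \ref{xor} below. For a probability distribution on $P_n$, they are random vectors in $[0,1]^n$.

By that lemma, in either case we may replace $w$ by its mean at a cost of $o(M)$. Put $h=|S|$, $x=X/\sqrt n$ and $b=B/\sqrt n$, and view $x$ and $b$ as vectors. What remains is
\[
\frac M{n^h}\sum_{\gamma\in[n]^h}\|\pE X_\gamma-B_\gamma\|^2=M\,\|\pE x^{\otimes h}-b^{\otimes h}\|^2 .
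\]
Now
\[
\pE x^{\otimes h}-b^{\otimes h}=\sum_{j=1}^hb^{\otimes(j-1)}\otimes\pE\big[(x-b)\otimes x^{\otimes(h-j)}\big].
\]
For every coordinate $f$ of $x^{\otimes(h-j)}$, (F3) gives $\|\pE[(x-b)f]\|^2\le\vartheta(\pE,B)\,\pE f^2$. The numbers $\pE f^2$ sum to one, and $\|b\|\le1$. So each of the $h\le m$ terms has norm at most $\vartheta(\pE,B)^{1/2}$, and the claim follows.
\end{proof}

The next lemma is the only place where the inequality $t<2\beta$ is used. It follows the standard spectral argument for refuting random XOR instances \cite{AOW,BM}. Call a linear functional $\cL$ on polynomials of degree at most $2t$ in $z\in\mathbb R^n$ \emph{bounded} if $\cL1=1$, it is nonnegative on squares, and $\cL z_\gamma^2\le1$ for all tuples $\gamma$ of length at most $t$.

\begin{Lemma}\label{xor}
Assume (\ref{regime}), and let $\bar w=w-M/n^m$. With probability $1-o(1)$,
\[
\max_{|S|=t}\ \sup_{\cL\ \rm bounded}\Big|\cL\sum_\alpha\bar w(\alpha)z_{\alpha_S}\Big|=o(M),\qquad
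\sup_{z\in[0,1]^n}\Big|\sum_\alpha\bar w(\alpha)z_\alpha\Big|=o(M).
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{xor}]
In the second sum, tuples with a repeated entry contribute $o_1(M)$. The rest is multilinear, so its extremes are attained on $\{0,1\}^n$. At each such $z$ it is a centred Poisson variable with variance at most $M$. The Chernoff bound and a union bound give $O(\sqrt{Mn})=o(M)$.

The first sum is $\langle Y,z^{\otimes t}\rangle$, where $Y$ has independent centred Poisson entries of variance $p=M/n^t$. Put $h=\lfloor t/2\rfloor$, $N=n^h$ and $y=z^{\otimes h}$. Note that $M\ge n^{t/2+\Omega(1)}$.

If $t$ is even, view $Y$ as an $N\times N$ matrix. Lemma \ref{matrix} gives
\[
|\cL\,y^TYy|\le N\|Y\|\le C\big(\sqrt{Mn^{t/2}}+n^{t/2}\log^4n\big)=o(M).
\]

If $t$ is odd, let $Y_1,\dots,Y_n$ be the $N\times N$ slices of $Y$. Let $\Xi$ be $\sum_kY_k\otimes Y_k$ with all the terms $Y_k(i,j)^2$ deleted. By the Cauchy--Schwarz inequality,
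\[
\big(\cL\langle Y,z^{\otimes t}\rangle\big)^2\le n\,\cL\sum_k(y^TY_ky)^2\le nN^2\|\Xi\|+n\sum_k\|Y_k\|_F^2 .
\]
The last term has mean $nM=o(M^2)$.

Assign each entry of $Y$ to $Y'$ or $Y''$ by a fair coin, putting zero in the other. Then $\Xi=4\,\E_{\rm coins}\sum_kY'_k\otimes Y''_k$. Given the coins, $Y'$ and $Y''$ are independent. Apply Lemma \ref{matrix} to $(Y''_k)$ with the $n\times n$ matrix units $E_{1k}$ or $E_{k1}$ as coefficients, and also to each slice separately. With overwhelming probability,
\[
\Big\|\sum_kY''_kY''^T_k\Big\|^{1/2}+\Big\|\sum_kY''^T_kY''_k\Big\|^{1/2}\le C(\sqrt{pnN}+\log^4n),\qquad
\max_k\|Y''_k\|\le C(\sqrt{pN}+\log^4n).
\]
Now apply the lemma to $(Y'_k)$ with coefficients $Y''_k$. It gives $\E\|\Xi\|\le C(pN\sqrt n+\log^8n)$. Thus
\[
nN^2\,\E\|\Xi\|\le C(Mn^{t/2}+n^t\log^8n)=o(M^2),
\]
and Markov's inequality completes the proof.
\end{proof}

\section{Correlated Erd\H{o}s--R\'enyi Hypergraphs with Corruption}

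We return to the testing problem of \cite{YS}. Fix $s\in(0,1]$ and let $q=ps$. Under $H_0$, the hypergraphs $G_1$ and $G_2$ are independent copies of $\mathcal H_m(n,q)$. Under $H_1$, they are obtained from one parent $\mathcal H_m(n,p)$ by keeping each hyperedge independently with probability $s$, and $G_2$ is then relabelled by an unknown permutation $\pi_*$. Their correlation is $s+o(1)$. An adversary who sees everything then inserts or deletes at most $\gamma M$ hyperedges in total, in either hypergraph. Only the edited pair is observed.

\begin{Theorem}[Testing and recovery]\label{thm:2}
Assume (\ref{regime}), and let $s\in(0,1]$, $\gamma\ge0$ and $\epsilon>0$ be constants. The model parameters are known.

(i) If $\gamma<s/2$, there is a polynomial-time test of $H_0$ against $H_1$ whose two error probabilities tend to zero, uniformly over adversaries.

(ii) Under $H_1$, a polynomial-time algorithm returns a permutation that agrees with $\pi_*$ on at least $(1-4\gamma/s-\epsilon)n$ nodes, with probability $1-o(1)$ uniformly over adversaries.
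\end{Theorem}

The theorem applies on both sides of $\beta=m/2$. At constant correlation, a test only has to separate a constant overlap from a vanishing one, and the exponent $m/t$ does not prevent this. Vanishing correlations, such as those at the information-theoretic threshold of \cite{YS}, are not covered.

\begin{proof}[Proof of Theorem \ref{thm:2}]
Let $\Lambda$ and $\Lambda'$ be the overlap polynomials of the original pair and of the edited pair. By (F1), one edit changes the pseudo-expectation of the overlap by at most one. Hence
\begin{equation}\label{edit}
|\pE\Lambda'-\pE\Lambda|\le\gamma M\qquad\text{for every }\pE .
\end{equation}
The remaining statements in this proof hold with probability $1-o(1)$.

{\bf (Testing).} Reject $H_0$ when $\val_D(\Lambda')\ge sM/2$. Under $H_1$, the permutation $\pi_*$ matches $(s+o(1))M$ original hyperedges. So $\val_D(\Lambda')\ge(s-\gamma-o(1))M>sM/2$.

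Under $H_0$, for a fixed $\pi$ the overlap is binomial with mean $o(M)$. Since $M\gg n\log n$, the Chernoff bound and a union bound give $T_*=o(1)$ for the original pair. Apply Theorem \ref{thm:1}(i) to this pair with a small accuracy $\epsilon_0$, and let $D$ be the degree used in its first step. Then $U^{m/t}\le T_*+\epsilon_0$, and so $\val_D(\Lambda)\le(\epsilon_0^{t/m}+o(1))M$. If $\epsilon_0^{t/m}<s/2-\gamma$, then (\ref{edit}) shows that the test accepts.

{\bf (Recovery).} Let $\pE$ maximize $\pE\Lambda'$ in degree $D$, and let $B=\pE X$. The entries of $B$ larger than $1/2$ form a partial permutation. Return any permutation extending it.

For the analysis we relabel so that $\pi_*$ is the identity. By (\ref{edit}), $\pE\Lambda\ge(s-2\gamma-o(1))M$. The parent hypergraph also satisfies (\ref{regime}). A hyperedge of $G_1$ that is sent into $G_2$ is either fixed pointwise or counted by the polynomial $R$ of the parent. For large $D$, Proposition \ref{rigid} therefore gives
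\[
\pE\Lambda\le\frac{\epsilon s}4M+\sum_{e\in G_1\cap G_2}\frac1m\sum_{i\in e}B_{ii}
\le\frac{\epsilon s}4M+(1+o(1))\,sM\,\frac{\tr B}n .
\]
Here we used that every degree in $G_1\cap G_2$ is $(1+o(1))msM/n$. It follows that $\sum_i(1-B_{ii})\le(2\gamma/s+\epsilon/2)n$. Hence at most $(4\gamma/s+\epsilon)n$ nodes have $B_{ii}\le1/2$, and all other nodes are matched correctly.
\end{proof}

\section{Additional Lemmas}

The first lemma reduces the spread by reweighting, in the manner of \cite{BRS,BKS}.

\begin{Lemma}\label{split}
Given a pseudo-expectation $\pE_0$ of constant degree $D+2J$, one can sample in polynomial time a pseudo-expectation $\pE$ of degree $D$ such that $\E[\pE f]=\pE_0f$ for all $f$ of degree at most $D$, and $\E\,\vartheta(\pE,\pE X)^2\le4/J$.
\end{Lemma}

\begin{proof}
View $x=X/\sqrt n$ as a vector. Given $\pE_j$, let $b_j=\pE_jx$. The spread $\vartheta_j$ of $\pE_j$ about its mean is the top eigenvalue of $\pE_j(x-b_j)(x-b_j)^T$. Let $v$ be a corresponding unit eigenvector. With a fair random sign, set
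\[
\pE_{j+1}f=\pE_j\Big[\Big(1\pm\tfrac12\langle v,x-b_j\rangle\Big)f\Big].
\]
Modulo (\ref{constraints}), the weight equals $\frac14\|v\pm x\|^2+\frac12(1\mp\langle v,b_j\rangle)$. This is a sum of squares, because $\|b_j\|\le1$. The weight also has pseudo-expectation one. So $\pE_{j+1}$ is a pseudo-expectation whose degree is lower by two, and its average over the sign is $\pE_j$.

Moreover, $b_{j+1}=b_j\pm\vartheta_jv/2$, so $\E\|b_{j+1}\|^2=\E\|b_j\|^2+\E\vartheta_j^2/4$. Hence $\sum_{j<J}\E\vartheta_j^2\le4$. Return $\pE_j$ for a uniform $j\in\{0,\dots,J-1\}$.
\end{proof}

The second lemma is a version of the rounding procedure of Arora, Frieze and Kaplan \cite{AFK}.

\begin{Lemma}\label{round}
Given a doubly stochastic matrix $B$, one can sample in polynomial time a permutation matrix $\Pi$ such that $\E\langle V,\Pi-B\rangle^2\le C\sqrt n\log^2n$ for all $V$ with $\|V\|_F=1$.
\end{Lemma}

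\begin{proof}
We first describe how to merge two permutations $\pi,\pi'$ with matrices $\Pi,\Pi'$. Consider the cycles of $\pi^{-1}\pi'$. Cut each cycle longer than $\lceil\sqrt n\rceil$ into consecutive pieces of that length, with possibly one shorter piece. Each remaining cycle is a single piece. There are at most $2\sqrt n$ cuts. On each piece use $\pi$ or $\pi'$ according to an independent fair coin.

Two nodes can receive the same image only if they lie on the two sides of a cut. So changing at most $2\sqrt n$ images produces a permutation, with matrix $\Pi''$. In $\langle V,\Pi''-(\Pi+\Pi')/2\rangle$, the coins contribute a centred variable of variance at most $\sqrt n$, since the pieces occupy disjoint sets of rows. The repair contributes at most $2n^{1/4}$ in absolute value. Thus this quantity has $L^2$ norm at most $3n^{1/4}$.

Now write $B$ as a convex combination of at most $n^2$ permutation matrices, using Birkhoff's algorithm. Draw $2^h$ independent samples from this combination, where $h=\lceil\log_2n\rceil$, and merge them along a binary tree. The final matrix is the average of the samples plus, for each level, the average of the merging errors at that level. By the triangle inequality, the final matrix $\Pi$ satisfies
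\[
\big(\E\langle V,\Pi-B\rangle^2\big)^{1/2}\le\sqrt{n/2^h}+3hn^{1/4}.\qedhere
\]
\end{proof}

The last lemma combines two known inequalities. Its main term has no logarithmic factor, which is why a constant number of seeds suffices in Lemma \ref{graph}.

\begin{Lemma}\label{matrix}
Let $\xi_\alpha$ be finitely many independent Poisson variables, and let $P_k=\sum_\alpha(\xi_\alpha-\E\xi_\alpha)W_{\alpha k}$ for deterministic real $N\times N$ matrices $W_{\alpha k}$. Suppose that the covariance matrix of the vector of all entries of all $P_k$ has norm at most $\nu$. Let $C_k$ be deterministic real $N'\times N'$ matrices, and put
\[
\sigma^2=\max\Big\{\Big\|\sum_kC_kC_k^T\Big\|,\Big\|\sum_kC_k^TC_k\Big\|\Big\},\qquad
\kappa=\max_\alpha\Big\|\sum_kW_{\alpha k}\otimes C_k\Big\|.
\]
If $N\ge\log^2n$ and $N,N'\le n^{O(1)}$, then with overwhelming probability
\[
\Big\|\sum_kP_k\otimes C_k\Big\|\le C\big(\sigma\sqrt{\nu N}+\kappa\log^4n\big),
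\]
where $C$ is a universal constant. Moreover, $\kappa\le\sigma\varrho$, where $\varrho^2=\max_\alpha\sum_k\|W_{\alpha k}\|_F^2$.
\end{Lemma}

\begin{proof}
We state the two inequalities first. Let $\Gamma_k$ be independent $N\times N$ matrices with independent standard Gaussian entries. The Haagerup--Thorbj\o rnsen inequality \cite{HT}, in the form of \cite[Corollary 4.5]{Pis}, says that
\begin{equation}\label{ht}
\E\Big\|\sum_k\Gamma_k\otimes C_k\Big\|\le C\sigma\big(\sqrt N+\sqrt{1+\log N'}\big).
\end{equation}
It is stated there for complex entries. The real case follows by Jensen's inequality.

Next let $Y$ be a sum of independent centred $N''\times N''$ matrices, each of norm at most $\kappa$. Let $Y_G$ be the centred Gaussian matrix with the same covariance. Put
\[
\sigma_Y^2=\max\{\|\E YY^T\|,\|\E Y^TY\|\},\qquad \sigma_*^2=\sup_{\|x\|=\|y\|=1}\E(x^TYy)^2 .
\]
The universality theorem of Brailovskaya and van Handel \cite[Section 2.2]{BvH}, applied to the self-adjoint dilation of $Y$, gives
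\begin{equation}\label{bvh}
\|Y\|\le\E\|Y_G\|+C\big(\sigma_*z^{1/2}+\kappa^{1/3}\sigma_Y^{2/3}z^{2/3}+\kappa z\big)
\end{equation}
with probability at least $1-2N''e^{-z}$, for every $z\ge0$.

Take $Y=\sum_kP_k\otimes C_k$. A Poisson variable is a limit in total variation of binomial variables with the same mean and smaller variance. The bound (\ref{bvh}) does not depend on the number of summands. We may therefore treat $Y$ as a sum of independent centred matrices of norm at most $\kappa$.

By the covariance assumption, adding an independent centred Gaussian matrix to $Y_G$ produces a matrix with the law of $\sqrt\nu\sum_k\Gamma_k\otimes C_k$. This can only increase $\E\|Y_G\|$, $\sigma_Y$ and $\sigma_*$. Hence $\E\|Y_G\|\le C\sigma\sqrt{\nu N}$ for large $n$ by (\ref{ht}), and $\sigma_Y^2\le\nu N\sigma^2$. Splitting unit vectors $x,y$ into $N$ blocks $x_i,y_j\in\mathbb R^{N'}$, we also get
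\[
\sigma_*^2\le\nu\sup_{x,y}\sum_{i,j,k}(x_i^TC_ky_j)^2\le\nu\sigma^2 .
\]
Take $z=\log^2n$ in (\ref{bvh}), and use $\kappa^{1/3}\sigma_Y^{2/3}z^{2/3}\le\sigma_Y+\kappa z^2$. This proves the norm bound. The last assertion follows from
\[
\Big\|\sum_kW_{\alpha k}\otimes C_k\Big\|\le\Big\|\sum_kW_{\alpha k}W_{\alpha k}^T\Big\|^{1/2}\Big\|\sum_kC_k^TC_k\Big\|^{1/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ale} M. Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.

\bibitem{AOW} S. R. Allen, R. O'Donnell and D. Witmer. How to refute a random CSP. \emph{FOCS}, 2015.

\bibitem{AFK} S. Arora, A. Frieze and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Mathematical Programming} 92, 2002.

\bibitem{BCLSS} B. Barak, C.-N. Chou, Z. Lei, T. Schramm and Y. Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. \emph{NeurIPS}, 2019.

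\bibitem{BKS} B. Barak, P. K. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. \emph{STOC}, 2017.

\bibitem{BM} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.

\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.

\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geometric and Functional Analysis} 34, 2024. arXiv:2201.05142.

\bibitem{CdX} S. O. Chan, T. d'Orsi and J. Xu. Strongly refuting random CSP without literals. arXiv:2604.27336, 2026.

\bibitem{DGNN} A. Dahan, M. Grohe, D. Neuen and T. Novotn\'y. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.

\bibitem{DL} J. Ding and Z. Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. arXiv preprint, 2023.

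\bibitem{Fei} U. Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.

\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM Journal on Computing} 47, 2018.

\bibitem{HT} U. Haagerup and S. Thorbj\o rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Documenta Mathematica} 4, 1999.

\bibitem{KMOW} P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.

\bibitem{Li} Z. Li. Robust random graph matching in dense graphs via an approximate message passing type algorithm. arXiv:2412.16457, 2024.

\bibitem{MWXY} C. Mao, Y. Wu, J. Xu and S. H. Yu. Testing network correlation efficiently via counting trees. arXiv:2110.11816, 2021.

\bibitem{MX} E. Mossel and J. Xu. Seeded graph matching via large neighborhood statistics. \emph{Random Structures \& Algorithms} 57, 2020.

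\bibitem{OWWZ} R. O'Donnell, J. Wright, C. Wu and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. \emph{SODA}, 2014.

\bibitem{Pis} G. Pisier. Random matrices and subexponential operator spaces. \emph{Israel Journal of Mathematics} 203, 2014. arXiv:1212.2053.

\bibitem{WXY} Y. Wu, J. Xu and S. H. Yu. Testing correlation of unlabeled random graphs. \emph{Annals of Applied Probability} 33, 2023.

\bibitem{YS} M. Yuan and Z. Shang. Statistical limits for testing correlation of hypergraphs. arXiv preprint, 2022.

\end{thebibliography}

\end{document}
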